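# On the stable recovery of deep linear networks with unknown supports: a rank condition and the optimal constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malgouyres proved that the weights of a sparse deep structured linear network are stable under a null space property. That property involves all pairs of supports, and the constants in his sufficient and necessary statements differ by a factor exponential in the depth. We improve this theorem in two ways. First, we determine the optimal stability constant. Second, for generic weights, we replace the null space property by a rank test on first and second derivatives at one point of the true support. The test gives stability against networks of the same size with other supports, up to the linear symmetries of the architecture.

For a convolutional network with $W$ randomly placed coefficients, at least two per kernel, the test succeeds with probability at least $1-W^4/N$. One input signal of length $N$ is enough. The earlier guarantee needed $N$ inputs and a length $N$ exponential in the depth. It also left open the treatment of node permutations, which our results include.

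## 1 Introduction

### 1.1 The stability property

The weights of a network $f_w$ fitted to a sample $(X,Y)$ can be interpreted only if all good fits have nearly the same weights. Some ambiguity is unavoidable. A hidden node can be rescaled, two nodes can be exchanged, and in a convolutional network the signal at a node can be shifted. We give a condition under which symmetries of the architecture are the only ambiguity, even when the positions of the non-zero weights are unknown.

**Informal theorem (Stability from a rank test).** *Suppose that the first and second derivatives of $w\mapsto f_w(X)$ with respect to the $W$ weights of a support $\mathcal S$ have the largest possible rank at one point. Then almost every $\bar w$ supported in $\mathcal S$ has the following property. If $\bar w$ and another network $w'$ with $W$ weights fit $Y$ with small errors $\delta$ and $\eta$, then, up to a symmetry,*
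$$d(\bar w,w')\le (1+o(1))\,\frac{\delta+\eta}{\kappa(\bar w)} .$$
*Here $\kappa(\bar w)$ is an explicit singular value, and the constant is optimal.*

The hypothesis is local and concerns one support. The conclusion is global, since $w'$ need not be close to $\bar w$ or share its support.

### 1.2 Existing results and contributions

Consider $H$ layers of $S$ parameters each, and let $P(w)=w_1\otimes\dots\otimes w_H$. The main theorem of Malgouyres [1, Theorem 3] refines [2]. It assumes the *sparse-deep-Null Space Property* (sparse-deep-NSP) with constants $(\gamma,\rho)$ for a family $\mathcal M$ of supports. For $\delta+\eta\le\rho$, it gives
$$\|P(w')-P(\bar w)\|\le \epsilon_0:=\frac{\gamma}{\sigma_{\mathcal M}}(\delta+\eta),\tag{1}$$
where $\sigma_{\mathcal M}$ is a lower restricted isometry constant. Put $m=\max(\|P(\bar w)\|_\infty,\|P(w')\|_\infty)$. If $\epsilon_0\le m/2$, it also gives
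$$d_p([\bar w],[w'])\le 7(HS)^{1/p}\,m^{1/H-1}\epsilon_0 .\tag{2}$$
Here $d_p$ is the least $\ell^p$ distance between layerwise rescalings of $\bar w$ and $w'$ that preserve $P$ and have layers of equal $\ell^\infty$ norm. The converse [1, Theorem 4] loses a factor containing $S^{(H-1)/2}$.

For convolutional networks, [1, Theorem 5] assumes that $X$ has full row rank and that distinct paths produce distinct shifts. Section 4 of [1] states the inclusion of node permutations as an open question.

Other work addresses neighbouring problems.

- Kech and Krahmer [3] and Breiding et al. [4] obtain optimal measurement counts for *generic* measurement maps. The latter also express the local condition number as a singular value. The map defined by a given network is not generic.
- Zheng, Riccietti and Gribonval [5] prove identifiability for fixed butterfly supports. Kohn et al. [6] study single-channel convolutional networks with prescribed filter sizes and strides.
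- For ReLU networks, the lifting along paths gives first-order tests of *local* identifiability [7, 8]. Gonon et al. [10] bound the distance between liftings by a distance between weights. We need the opposite direction.

Our contributions are the following.

1. Theorem 2 gives sufficient and necessary statements with matching constants, under a hypothesis weaker than the sparse-deep-NSP. In (2), for $p\ge2$, it replaces $7(HS)^{1/p}$ by $4s^{1/p}$, where $s$ is the sparsity of a layer. This order is optimal.
2. Theorem 3, the main result, derives stability from a rank test of polynomial size. It applies to networks with several channels, for which the sparse-deep-NSP fails.
3. Theorems 4 and 5 treat convolutional networks with unknown supports, up to node permutations. In Theorem 4 the signal length is polynomial in the number of weights.

Several ideas are borrowed. The weighted norm of Section 2 is that of Path-SGD [11]. Proposition 1 is inspired by Landsberg's second-order rigidity of Segre varieties [12] and by extension theorems for maps preserving lines [13]. Its factorization step follows the use of homogeneous coordinates on toric varieties [14]. Appendix B uses a degeneration in the spirit of [15] and a second moment computation similar to that of [16].

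### 1.3 The networks

Let $H\ge2$ and let $M_1,\dots,M_H$ be linear matrix-valued maps. A structured linear network is
$$f_w(X)=M_H(w_H)\cdots M_1(w_1)X,\qquad w_h\in\mathbb R^S .$$
Nothing changes if $S$ depends on $h$. Unmarked norms are Euclidean.

A *wiring* consists of non-empty sets of nodes $V_0=\{o\},V_1,\dots,V_H=\{r\}$. It regards each scalar parameter $a$ of layer $h$ as an *arc* from a node $a^-\in V_{h-1}$ to a node $a^+\in V_h$. Nodes other than $o$ and $r$ are *hidden*. A *path* $\pi$ is a sequence of consecutive arcs from $o$ to $r$. Put
$$w_\pi=\prod_{a\in\pi}w_a,\qquad \Phi(w)=(w_\pi)_\pi .$$
We require every monomial of $w\mapsto f_w(X)$ to be one of the $w_\pi$. There is then a linear map $\mathcal A$ with
$$f_w(X)=\mathcal A\Phi(w).$$
Every structured linear network has the *trivial wiring*, with one node per layer. In that case $\Phi=P$, and this is the Tensorial Lifting of [2]. A convolutional network also has a wiring with one node per channel.

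A *rescaling* multiplies each $w_a$ by $\lambda_{a^+}/\lambda_{a^-}$, where all $\lambda_v\ne0$ and $\lambda_o=\lambda_r=1$. It preserves $\Phi$.

A support $\mathcal S$ is a set of arcs. Its *edges* are the pairs $e=(a^-,a^+)$ with $a\in\mathcal S$. We write $\mathcal S_e$ for its arcs on $e$, and $w_e$ for the corresponding block of $w$. A *route* is the set of edges of a path. We call $\mathcal S$ *thick* if $|\mathcal S_e|\ge2$ for each of its edges.

Let $\mathcal M_W$ be the family of all supports of size $W$ in which every hidden node has an incoming and an outgoing arc. Weights may vanish on their support. For the trivial wiring, $\mathcal M_{Hs}$ contains the usual model with at most $s$ non-zero weights per layer.

### 1.4 The solutions being compared

Throughout, $\bar w$ and $w'$ are two parameters, and
$$\delta=\|f_{\bar w}(X)-Y\|,\qquad \eta=\|f_{w'}(X)-Y\| .$$
Thus $\|f_{w'}(X)-f_{\bar w}(X)\|\le\delta+\eta$, with equality when $Y=f_{\bar w}(X)$. We make no assumption on how $w'$ is found.

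## 2 Notation and preliminaries on the lifting

Let $\Phi_v(w)$ list the products along the partial paths from $o$ to $v$, with $\Phi_o=1$. For a reference parameter $w$, put $\alpha_v=\|\Phi_v(w)\|$. Define $\beta_v$ in the same way from the partial paths from $v$ to $r$. Thus $\beta_r=1$ and $\beta_v^2=\sum_{a^-=v}w_a^2\beta_{a^+}^2$. Set
$$\mu(w)=\min_{v\text{ hidden}}\alpha_v\beta_v,\qquad \|z\|_w^2=\sum_a\alpha_{a^-}^2\beta_{a^+}^2z_a^2 .$$
For the trivial wiring and layers of equal Euclidean norm, $\|z\|_w=\|P(w)\|^{1-1/H}\|z\|$.

We say that $w''$ is *aligned* with $w$ if $\Phi_v(w)-\Phi_v(w'')$ is orthogonal to $\Phi_v(w'')$ for every hidden $v$. In other words, the scale of each node is fitted by least squares. Define
$$d(w,w')=\inf\{\|w-w''\|_w:\ w''\text{ is a rescaling of }w'\text{ aligned with }w\},$$
with $\inf\emptyset=\infty$.

**Theorem 1 (The lifting is almost an isometry).** *Let $\mu=\mu(w)>0$ and $\epsilon=\|\Phi(w)-\Phi(w')\|$. Then $\epsilon\le d(w,w')$. If $\epsilon<\mu$, then*
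$$d(w,w')\le \frac{\epsilon}{\sqrt{1-\epsilon^2/\mu^2}} .$$

*Proof.* Suppose first that $w'$ is aligned with $w$, and put $E_v=\Phi_v(w)-\Phi_v(w')$. The block of $E_v$ indexed by the partial paths ending with the arc $a$ is
$$w_aE_{a^-}+(w_a-w'_a)\Phi_{a^-}(w').$$
The two terms are orthogonal. Hence $I_h=\sum_{v\in V_h}\beta_v^2\|E_v\|^2$ satisfies
$$I_h=I_{h-1}+\sum_{a^+\in V_h}\|\Phi_{a^-}(w')\|^2\beta_{a^+}^2(w_a-w'_a)^2,$$
with $I_0=0$ and $I_H=\epsilon^2$. In particular $\beta_v\|E_v\|\le\epsilon$. For $v\ne r$, it follows that
$$\alpha_v^2(1-\epsilon^2/\mu^2)\le\alpha_v^2-\|E_v\|^2=\|\Phi_v(w')\|^2\le\alpha_v^2 .$$
Summing the recursion gives $(1-\epsilon^2/\mu^2)\|w-w'\|_w^2\le\epsilon^2\le\|w-w'\|_w^2$.

It remains to find an aligned rescaling when $\epsilon<\mu$. The block of $\Phi(w)$ on the paths through a hidden node $v$ has norm $\alpha_v\beta_v>\epsilon$. It is therefore not orthogonal to the same block of $\Phi(w')$. These blocks are tensor products with first factors $\Phi_v(w)$ and $\Phi_v(w')$. So $\lambda_v=\langle\Phi_v(w),\Phi_v(w')\rangle/\|\Phi_v(w')\|^2$ is defined and non-zero, and it gives the unique aligned rescaling. ∎

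For $\mathcal S\in\mathcal M_W$, let $\Pi_{\mathcal S}$ be its set of paths. Every arc of $\mathcal S$ lies on one of them. Let $\mathbb R^{\mathcal S}$ be the space of parameters supported in $\mathcal S$, and let $\mathbb R_*^{\mathcal S}$ consist of those with support exactly $\mathcal S$. Put
$$\Sigma_{\mathcal S}=\Phi(\mathbb R^{\mathcal S}),\qquad \Sigma^*_{\mathcal S}=\Phi(\mathbb R_*^{\mathcal S}),\qquad D=W-\#\{\text{hidden nodes}\}.$$
The set $\Sigma^*_{\mathcal S}$ is open and dense in $\Sigma_{\mathcal S}$. The chart and the dimension in the next lemma are known [8, 9].

**Lemma 1 (A chart).** *The set $\Sigma^*_{\mathcal S}$ is a smooth submanifold of dimension $D$. There is a rational map $u$ such that $u(\Phi(w))$ is a rescaling of $w$ for every $w\in\mathbb R_*^{\mathcal S}$. A vector $y\in\mathbb R^{\Pi_{\mathcal S}}$ with no zero entry belongs to $\Sigma^*_{\mathcal S}$ if*
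$$y_{\zeta_1\zeta_1'}\,y_{\zeta_2\zeta_2'}=y_{\zeta_1\zeta_2'}\,y_{\zeta_2\zeta_1'}\tag{3}$$
*whenever the partial paths $\zeta_1,\zeta_2$ lead from $o$ to a node and $\zeta'_1,\zeta'_2$ lead from that node to $r$.*

*Proof.* Choose one incoming arc of $\mathcal S$ at each hidden node. These arcs define a partial path $\zeta_v$ from $o$ to each hidden $v$, and $\zeta_o$ is empty. Choose also a partial path $\zeta'_v$ from $v$ to $r$. Set
$$u(y)_a=\frac{y_{\zeta_{a^-}a\,\zeta'_{a^+}}}{y_{\zeta_{a^+}\zeta'_{a^+}}}\quad\text{if }a^+\ne r,\qquad u(y)_a=y_{\zeta_{a^-}a}\quad\text{if }a^+=r .$$
Then $u(\Phi(w))$ is the rescaling of $w$ that equals $1$ on the chosen arcs. The other $D$ weights therefore parametrize $\Sigma^*_{\mathcal S}$, with the smooth left inverse $u$.

Under (3), the ratio above does not depend on $\zeta'_{a^+}$. Given a path $\pi$ and $a\in\pi$, take for $\zeta'_{a^+}$ the remainder of $\pi$. The product $\prod_{a\in\pi}u(y)_a$ then telescopes to $y_\pi$. ∎

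## 3 General conditions for stable recovery

### 3.1 The optimal constant

Fix any family $\mathcal M$ of supports. In this subsection, every parameter is supported in a member of $\mathcal M$. We say that $\mathrm L(\kappa,\rho)$ holds at $\bar w$ if, for every $w'$,
$$\|f_{w'}(X)-f_{\bar w}(X)\|\le\rho\quad\Longrightarrow\quad \kappa\|\Phi(w')-\Phi(\bar w)\|\le\|f_{w'}(X)-f_{\bar w}(X)\| .$$
By (1), the sparse-deep-NSP implies $\mathrm L(\sigma_{\mathcal M}/\gamma,\rho)$ at every $\bar w$, for the trivial wiring.

**Theorem 2 (Sufficient and necessary condition).** *Let $\mu=\mu(\bar w)>0$ and $\epsilon_0=(\delta+\eta)/\kappa$.*

1. *Suppose that $\mathrm L(\kappa,\rho)$ holds at $\bar w$, that $\delta+\eta\le\rho$ and that $\epsilon_0<\mu$. Then $d(\bar w,w')\le\epsilon_0/\sqrt{1-\epsilon_0^2/\mu^2}$.*
2. *Conversely, suppose that $d(\bar w,w')\le C(\delta+\eta)$ for all $Y$ and $w'$ with $\delta+\eta\le\rho$. Then $\mathrm L(1/C,\rho)$ holds at $\bar w$.*
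3. *Take the trivial wiring, with at most $s$ non-zero weights per layer and $s\ge2$. Suppose that $\mathrm L(\kappa,\rho)$ holds at $\bar w$, that $\delta+\eta\le\rho$ and that $\epsilon_0\le m/2$. Then, for $p\in[1,\infty]$,*
$$d_p([\bar w],[w'])\le 4\,s^{1/p}H^{\max(0,\,1/p-1/2)}\,m^{1/H-1}\epsilon_0 .$$
*For $p\ge2$, the order $s^{1/p}$ cannot be lowered.*

*Proof.* Item 1 follows from the upper bound of Theorem 1. Item 2 follows from its lower bound, with $Y=f_{\bar w}(X)$.

For Item 3, we bound $d_p$ in terms of $\epsilon=\|P(\bar w)-P(w')\|\le\epsilon_0$. This bound is symmetric and homogeneous. So we may call the two parameters $w$ and $w'$, and assume $\|w_h\|_\infty=1$ for all $h$, $\|P(w')\|_\infty\le1$ and $\epsilon\le1/2$.

Then $\mu(w)\ge1$ and $\|\cdot\|_w\ge\|\cdot\|$. After aligning $w'$, Theorem 1 shows that $z=w'-w$ satisfies $\|z\|\le2\epsilon/\sqrt3$. Put $t_h=\|w'_h\|_\infty$ and $b=(t_1\cdots t_H)^{1/H}$. We have $|t_h-1|\le\|z_h\|$ and $1-\epsilon\le b^H\le1$. Hence
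$$0\le1-b\le-\ln(1-\epsilon)/H\le1.4\,\epsilon/H .$$
The vector $z_h$ has at most $2s$ non-zero entries, so $\|z_h\|_p\le s^{1/p}\|z_h\|$. The layers $bw'_h/t_h$ have equal $\ell^\infty$ norms, and
$$\|bw'_h/t_h-w_h\|_p\le s^{1/p}|b-t_h|+\|z_h\|_p\le s^{1/p}(1-b+2\|z_h\|).$$
Taking the $\ell^p$ norm over $h$ gives the bound, because $1.4+4/\sqrt3<4$.

For optimality, take $M_h(w_h)=I\otimes w_h$ and $X=1$, so that $\mathcal A$ is an isometry. Let $w_1=(1,\frac12,\dots,\frac12)$ and $w_1'=(1-\epsilon,\frac12,\dots,\frac12)$ have $s$ entries, and let all other layers be $(1,0,\dots,0)$. Then $\|P(w)-P(w')\|=\epsilon$. Equalizing the $\ell^\infty$ norms multiplies $w'_1$ by $(1-\epsilon)^{1/H-1}\ge1+\epsilon/2$, up to sign. Thus $d_p\ge(s-1)^{1/p}\epsilon/4$. ∎

### 3.2 A condition on one support

The sparse-deep-NSP cannot hold for a support in $\mathcal M_W$ when the wiring has two nodes in one layer. Indeed, rescaling one of them changes $P(w)$ but not $f_w$, which contradicts (1). Condition $\mathrm L$ allows such rescalings. However, it still involves all supports, and it does not allow permutations. We now remove both restrictions.

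For $\mathcal S\in\mathcal M_W$ and $w\in\mathbb R_*^{\mathcal S}$, define
$$\mathbb T_w=\operatorname{Span}\{\partial_a\Phi(w):a\in\mathcal S\},\qquad \mathbb O_w=\mathbb T_w+\operatorname{Span}\{\partial_a\partial_b\Phi(w):a,b\in\mathcal S\},$$
$$\kappa(w)=\min\{\|\mathcal AT\|:T\in\mathbb T_w,\ \|T\|=1\}.$$
The space $\mathbb T_w$ is the tangent space of $\Sigma^*_{\mathcal S}$ at $\Phi(w)$, and it contains $\Phi(w)$. If $\mathbf 1$ is the parameter equal to $1$ on $\mathcal S$, differentiating the monomials gives
$$\mathbb T_w=\operatorname{diag}(\Phi(w))\,\mathbb T_{\mathbf 1},\qquad \mathbb O_w=\operatorname{diag}(\Phi(w))\,\mathbb O_{\mathbf 1}.\tag{4}$$
So $R=\dim\mathbb O_w$ does not depend on $w$, and $R\le W(W+1)/2$.

**Definition 1 (Second-order Null Space Property).** *The map $\mathcal A$ satisfies the second-order NSP on $\mathcal S$ if $\operatorname{Ker}\mathcal A\cap\mathbb O_w=\{0\}$ for at least one $w\in\mathbb R_*^{\mathcal S}$.*

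By (4), the same equality then holds for all $w$ outside the zero set of a non-zero polynomial. The property says that the first and second derivatives of $f_w(X)$ along $\mathcal S$ span a space of dimension $R$. The number $R$ is the rank of a Gram matrix whose entries count the paths through at most four given arcs. The property can therefore be tested at a random point, by linear algebra of polynomial size. In comparison, the sufficient condition of [1, Proposition 1] asks for injectivity on spaces of dimension at least $s^H$, for all pairs of supports.

**Definition 2 (Symmetries).** *Let $\mathcal S,\mathcal S'\in\mathcal M_W$. A symmetry from $\mathcal S'$ to $\mathcal S$ is a map $g:\mathbb R^{\mathcal S'}\to\mathbb R^{\mathcal S}$ such that $f_{gw}(X)=f_w(X)$ for all $w\in\mathbb R^{\mathcal S'}$, and which has the form*
$$(gw)_e=B_e\,w_{\theta(e)} .$$
*Here the $B_e$ are invertible linear maps, and $\theta$ is a bijection from the edges of $\mathcal S$ to those of $\mathcal S'$ that maps the routes onto the routes.*

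Symmetries do not depend on the weights, and no method can distinguish $w$ from $gw$ using the sample. For $\bar w\in\mathbb R_*^{\mathcal S}$, let
$$\Delta(\bar w,w')=\inf d(\bar w,gw').$$
The infimum is over all $\mathcal S'\in\mathcal M_W$ containing the support of $w'$ and all symmetries $g$ from $\mathcal S'$ to $\mathcal S$. It is infinite if there is no such symmetry.

**Proposition 1 (Rigidity).** *Let $\mathcal S,\mathcal S'\in\mathcal M_W$, with $\mathcal S$ thick. Let $\Psi$ be a smooth diffeomorphism from an open subset of $\Sigma^*_{\mathcal S'}$ onto an open subset of $\Sigma^*_{\mathcal S}$, with $\mathcal A\Psi(y)=\mathcal Ay$. Assume that $\mathcal A$ is injective on $\mathbb O_u$ whenever $\Phi(u)$ is in the range of $\Psi$.*

*Then, near each point of its domain, $\Psi$ coincides with a linear map $L$. Moreover, there is a symmetry $g$ with $L\Phi(w)=\Phi(gw)$ for all $w\in\mathbb R^{\mathcal S'}$.*

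*Proof.* Put $p=\Psi\circ\Phi$ on a small open box in $\mathbb R_*^{\mathcal S'}$ around a preimage of the given point. By Lemma 1, $p=\Phi(u)$, where $u=u(p)$ is a smooth function of $w$. The image of $p$ is open in $\Sigma_{\mathcal S}^*$.

*Step 1: $\Psi$ is linear.* Let $\mathcal D$ be a scalar linear differential operator of order at most two with $\mathcal D\Phi=0$ on $\mathbb R^{\mathcal S'}$. The chain rule gives $\mathcal Dp\in\mathbb O_u$. Also $\mathcal A\mathcal Dp=\mathcal D\mathcal A\Phi=0$. Hence $\mathcal Dp=0$. We apply this to
$$\partial_a^2,\qquad \sum_{a^+=v}w_a\partial_a-\sum_{a^-=v}w_a\partial_a\quad(v\text{ hidden}),\qquad \sum_{a^+=r}w_a\partial_a-1 .$$
The first operators show that $p$ is affine in each variable on the box. So $p$ is a polynomial whose monomials are sets of arcs. The other operators show that each such set has equal in-degree and out-degree at every hidden node, and exactly one arc entering $r$. Such a set is a path. Thus $p=L\Phi$ for a linear map $L$. From now on we regard the coordinates $p_\pi$, $\pi\in\Pi_{\mathcal S}$, as non-zero polynomials on $\mathbb R^{\mathcal S'}$.

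*Step 2: factorization.* We have $p_\pi=\prod_{a\in\pi}u_a$, where the $u_a$ are non-zero rational functions of $w$. For hidden $v$, consider the products of the $u_a$ along the partial paths of $\mathcal S$ from $o$ to $v$. Let $c_v$ be their greatest common divisor, obtained by taking the least exponent, possibly negative, of each irreducible polynomial. Put $c_o=c_r=1$ and
$$q_a=u_a\,c_{a^-}/c_{a^+}.$$
The function $u_ac_{a^-}$ is the greatest common divisor of the products along the partial paths ending with $a$. If $a^+$ is hidden, it is therefore a polynomial multiple of $c_{a^+}$. If $a^+=r$, it is a greatest common divisor of polynomials. So each $q_a$ is a polynomial, and $p_\pi=\prod_{a\in\pi}q_a$.

*Step 3: the factors are linear.* Give the variable $w_b$ the degree $[b^+]-[b^-]$ in the free abelian group on the nodes. This grading determines the ordinary degree. Every $p_\pi$ is homogeneous of degree $[r]-[o]$, so its factors $q_a$ are homogeneous.

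Let $a\ne a'$ belong to the same $\mathcal S_e$. Comparing two paths that differ only there shows that $q_a$ and $q_{a'}$ have the same degree. Their ratio $u_a/u_{a'}$ is not constant, because the image of $p$ is open. Since $\mathcal S$ is thick, every $q_a$ thus has ordinary degree at least $1$. Along a path, these $H$ degrees add up to $H$. Hence every $q_a$ is a linear form.

By homogeneity, the forms $q_a$ with $a\in\mathcal S_e$ involve only the variables of one edge $\theta(e)$ of $\mathcal S'$. The map $\theta$ sends routes to routes, since the monomials of $p_\pi$ are paths. Put $gw=(q_a(w))_{a\in\mathcal S}$. Then $\Phi(gw)=L\Phi(w)$. The polynomial identity $f_{gw}(X)=f_w(X)$ holds on the box, hence everywhere.

*Step 4: $g$ and $\theta$ are bijective.* Suppose $gz=0$. Since $\Psi$ is injective, $\Phi(w+tz)=\Phi(w)$ for $w$ in the box and small $t$. So $\sum_{a\in\pi}z_a/w_a=0$ throughout the box, for each $\pi\in\Pi_{\mathcal S'}$. This forces $z=0$. Both supports have size $W$, so $g$ is bijective and $\theta$ is onto.

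Write $\chi_e(\lambda)$ for the factor by which a rescaling $\lambda$ multiplies the edge $e$. Fix $w$ in the box. For $\lambda$ near $1$, rescale $gw$ by $\lambda$ and apply $g^{-1}$. The result lies in the box and has the same image as $w$ under $p$, hence under $\Phi$. By Lemma 1, it is a rescaling of $w$ by some $\lambda'$. Therefore
$$\chi_e(\lambda)=\chi_{\theta(e)}(\lambda')\quad\text{for every edge }e\text{ of }\mathcal S.$$
Distinct edges have distinct Laurent monomials $\chi_e$. So $\theta$ is injective, and the blocks $B_e$ of $g$ are invertible. Finally, multiply these equalities over a route of $\mathcal S'$. Its preimage is a set of $H$ edges with $\prod\chi_e\equiv1$. This set has equal in-degree and out-degree at every hidden node, so it is a route. ∎

**Theorem 3 (Stable recovery under the second-order NSP).** *Let $\mathcal S\in\mathcal M_W$ be thick, and let $\mathcal A$ satisfy the second-order NSP on $\mathcal S$. Then every $\bar w\in\mathbb R_*^{\mathcal S}$ outside the zero set of some non-zero polynomial has $\kappa(\bar w)>0$ and the following properties.*

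1. *For every $C>1/\kappa(\bar w)$ there is $\rho>0$ such that, for every $Y$ and every $w'$ supported in any member of $\mathcal M_W$,*
$$\delta+\eta\le\rho\quad\Longrightarrow\quad\Delta(\bar w,w')\le C(\delta+\eta).$$
2. *This fails for every $C<1/\kappa(\bar w)$.*

*Proof.* We use the following facts on semi-algebraic sets [17, Sections 2.8, 2.9 and 9.6].

- Semi-algebraic maps do not increase dimension, and closure preserves it.
- A non-empty semi-algebraic set $E$ satisfies $\dim(\overline E\setminus E)<\dim E$.
- Every semi-algebraic set is a finite disjoint union of smooth semi-algebraic submanifolds.
- A smooth semi-algebraic map sends the set where its rank is less than $D$ to a set of dimension less than $D$.

*Step 1: the exceptional set.* For $\mathcal S'\in\mathcal M_W$, let $U_{\mathcal S'}$ be the open subset of $\Sigma^*_{\mathcal S'}$ on which $\mathcal A$ is an immersion. Put
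$$\Gamma_{\mathcal S'}=\Big\{\Big(\frac{y}{1+\|y\|},\mathcal Ay\Big):y\in U_{\mathcal S'}\Big\}.$$
The set $F=\bigcup_{\mathcal S'}\mathcal A(\Sigma_{\mathcal S'})$ has dimension at most $D$. Partition it into finitely many smooth semi-algebraic submanifolds $F_i$. Let $Z$ be the union of:

- (a) the closures of the sets $\mathcal A(\Sigma_{\mathcal S'}\setminus U_{\mathcal S'})$;
- (b) the projections of the sets $\overline{\Gamma_{\mathcal S'}}\setminus\Gamma_{\mathcal S'}$ on the second factor;
- (c) all sets $\overline{F_i}\setminus F_i$, and those $F_i$ that have dimension less than $D$.

By the facts above, $\dim Z<D$. By (c), $F$ is a smooth $D$-dimensional manifold near each of its points outside $Z$.

Call $\bar w$ *good* if $\mathcal A$ is injective on $\mathbb O_{\bar w}$ and $f_{\bar w}(X)\notin Z$. The first condition holds on a dense open set. On that set $w\mapsto f_w(X)$ has rank $D$, so it maps no non-empty open set into $Z$. The parameters that are not good thus form a semi-algebraic set with empty interior. Such a set lies in the zero set of a non-zero polynomial.

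Fix a good $\bar w$. Put $\bar y=\Phi(\bar w)$, $\bar f=\mathcal A\bar y$ and $\kappa=\kappa(\bar w)>0$.

*Step 2: stability.* Suppose that Item 1 fails for some $C>1/\kappa$. Then there are parameters $w'_k$ with
$$r_k=\|f_{w'_k}(X)-\bar f\|\to0,\qquad \Delta(\bar w,w'_k)>Cr_k .$$
We may assume that they are all supported in the same $\mathcal S'$. By (a), $y'_k=\Phi(w'_k)$ lies in $U_{\mathcal S'}$ for large $k$. The corresponding points of $\Gamma_{\mathcal S'}$ are bounded, and by (b) their limit points lie in $\Gamma_{\mathcal S'}$. So along a subsequence, $y'_k\to y'\in U_{\mathcal S'}$ with $\mathcal Ay'=\bar f$.

The map $\mathcal A$ is a local diffeomorphism from $\Sigma^*_{\mathcal S'}$ to $F$ at $y'$, and from $\Sigma^*_{\mathcal S}$ to $F$ at $\bar y$. Composing the first with the inverse of the second gives a local diffeomorphism $\Psi$ with $\Psi(y')=\bar y$ and $\mathcal A\Psi=\mathcal A$. By (4), injectivity on $\mathbb O_u$ persists for $\Phi(u)$ near $\bar y$. Proposition 1 gives a symmetry $g$ such that
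$$y_k:=\Phi(gw'_k)=Ly'_k\longrightarrow\bar y .$$
The unit secants of the manifold $\Sigma^*_{\mathcal S}$ at $\bar y$ accumulate only in $\mathbb T_{\bar w}$. Hence
$$r_k=\|\mathcal A(y_k-\bar y)\|\ge(\kappa-o(1))\|y_k-\bar y\| .$$
Theorem 1 now gives $d(\bar w,gw'_k)\le(1/\kappa+o(1))r_k$, a contradiction.

*Step 3: optimality.* Choose $w_t=\bar w+tz\in\mathbb R^{\mathcal S}$ so that $T=\frac{d}{dt}\Phi(w_t)|_{t=0}$ satisfies $\|T\|=1$ and $\|\mathcal AT\|=\kappa$. Take $Y=\bar f$ and $w'=w_t$, so that $\delta+\eta=\kappa t+o(t)$ as $t\downarrow0$.

Suppose that stability holds with constant $C$. By Theorem 1, there are symmetries $g_t$ of $\mathcal S$ with $\|\Phi(g_tw_t)-\bar y\|\le C\kappa t+o(t)$. The map $\mathcal A$ is injective on a neighbourhood of $\bar y$ in $\Sigma_{\mathcal S}$, so $\Phi(g_tw_t)=\Phi(w_t)$ for small $t$. This point is at distance $t+o(t)$ from $\bar y$. Thus $C\kappa\ge1$. ∎

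## 4 Application to convolutional linear networks with unknown supports

Each node now holds a signal on $\mathbb Z_N$. Each pair $e$ of nodes in consecutive layers carries a kernel $w_e\in\mathbb R^{\mathbb Z_N}$, which may be zero. A node adds up the signals of the previous layer, each convolved with the corresponding kernel. This is the model of [1, Section 4]. The leaves of that model all receive the same input, and we merge them into $o$.

An arc is one coefficient of one kernel, so we regard $\mathcal S_e$ as a subset of $\mathbb Z_N$. Let $\tau(\pi)\in\mathbb Z_N$ be the sum of the positions along a path $\pi$, and let $\iota_t$ be the unit impulse at $t$. Then
$$f_w(x)=k_w*x,\qquad k_w=\mathcal H\Phi(w),\qquad \mathcal HT=\sum_\pi T_\pi\,\iota_{\tau(\pi)} .$$
Let $\hat x_i$ be the unnormalized discrete Fourier transforms of the columns of $X$, and put
$$\sigma_X^2=\min_{j\in\mathbb Z_N}\sum_i|\hat x_i(j)|^2 .$$
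Parseval's identity gives
$$\|\mathcal AT\|\ge\sigma_X\|\mathcal HT\| .\tag{5}$$
**We assume $\sigma_X>0$ throughout this section.** This holds for almost every single input. If $X$ has full row rank, as in [1], then $\sigma_X\ge\sqrt N\sigma_{\min}(X)$.

Call $\mathcal S$ *aperiodic* if no $\mathcal S_e$ is invariant under a non-zero translation.

**Proposition 2 (Symmetries of a convolutional network).** *If $\mathcal S$ is aperiodic, every symmetry from a support $\mathcal S'$ to $\mathcal S$ has the form*
$$(gw)_e=\frac{\lambda_v}{\lambda_{v'}}\;\iota_{t_v-t_{v'}}*w_{\theta(e)}\qquad\text{for }e=(v',v),\tag{6}$$
*where $\lambda$ is a rescaling, $t_v\in\mathbb Z_N$ and $t_o=t_r=0$.*

The proof is in Appendix A. Every map (6) preserves $f_w$ on all inputs, because convolution is commutative.

For a single channel, $\theta$ can be any permutation of the layers. For well-connected networks, it is a permutation of nodes. To see this, add an edge from $r$ to $o$ to the graph of $\mathcal S$, and suppose that the resulting undirected graph is 3-connected. This holds when $H\ge3$ and the layers are fully connected, with at least two nodes in each hidden layer. The routes, closed by the added edge, span the binary cycle space. The graphs of $\mathcal S$ and $\mathcal S'$ have equal numbers of nodes and edges, so $\theta$ identifies their cycle spaces. By Whitney's theorem [18], a cycle-preserving edge bijection from a 3-connected graph is induced by a bijection of nodes. This bijection preserves $\{o,r\}$. Hence $\theta$ permutes the nodes within layers, possibly after reversing the order of the layers.

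**Theorem 4 (Stability for signals of polynomial length).** *Fix a set of edges in which every hidden node has an incoming and an outgoing edge. Fix integers $s_e\ge2$ and put $W=\sum_es_e$. Draw the sets $\mathcal S_e$ independently and uniformly among the subsets of $\mathbb Z_N$ of size $s_e$.*

1. *With probability at least $1-W^4/N$, the support $\mathcal S$ is aperiodic and $\mathcal A$ satisfies the second-order NSP on $\mathcal S$. The conclusions of Theorem 3 then hold, and all symmetries have the form (6).*
2. *Suppose moreover that the layers are fully connected, with $J$ nodes per hidden layer and all $s_e$ equal. Draw the entries of $\bar w$ with uniform signs and with moduli having a density on $[1,\Lambda]$, all independently. With probability at least*
$$1-\frac{W^4+24\Lambda^{12}e^{2\Lambda^4H/J}W^2}{N},$$
*there is $\rho>0$ such that, for every $Y$ and every $w'$ supported in a member of $\mathcal M_W$,*
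$$\delta+\eta\le\rho\quad\Longrightarrow\quad\Delta(\bar w,w')\le\frac{2}{\sigma_X}(\delta+\eta).$$

The proof is in Appendix B. The network $w'$ may use other connections, other kernel sizes and other positions. All of these are recovered, up to (6).

The architecture condition of [1, Theorem 5] makes $\tau$ injective on paths. For fully connected layers and kernels of size $s$, it therefore requires $N\ge J^{H-1}s^H$. Item 1 only needs $N$ to be large compared with $(HJ^2s)^4$. The condition of [1] also excludes any family containing two different supports related by a permutation of nodes.

Some polynomial growth of $N$ is necessary. If $N<D$, then $\mathcal H$ has a non-trivial kernel on $\mathbb T_{\bar w}$. So some curve moves $\Phi$ to first order and the output only to second order. The maps (6) only permute the coordinates of $\Phi$, so no linear stability bound holds modulo these maps. Finally, $D\ge W/2$ for a thick support.

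For longer signals we can give an explicit radius and remove the exceptional set of weights. Call $\mathcal S$ a *Sidon support* if, for all its paths,
$$\tau(\pi_1)+\tau(\pi_2)=\tau(\pi_3)+\tau(\pi_4)\quad\Longrightarrow\quad w_{\pi_1}w_{\pi_2}=w_{\pi_3}w_{\pi_4}\text{ as monomials}.$$

**Theorem 5 (Stability with an explicit radius).** *Let $\mathcal S\in\mathcal M_W$ be a thick Sidon support with $M$ paths, and let $\bar w\in\mathbb R_*^{\mathcal S}$ be arbitrary. Let $w'$ be supported in some $\mathcal S'\in\mathcal M_W$ with at most $M$ paths. For example, $w'$ may have the same kernel sizes at arbitrary positions. If $\delta+\eta<\sigma_X\min_{\pi\in\Pi_{\mathcal S}}|\bar w_\pi|$, there is a symmetry $g$ of the form (6) with*
$$d(\bar w,gw')\le\frac{2}{\sqrt3\,\sigma_X}(\delta+\eta).$$
*The random support of Theorem 4 is a Sidon support with probability at least $1-4M^4/N$.*

The proof is in Appendix C.

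## 5 Conclusion

Once the nodes are aligned, passing from the lifting to the weights costs no factor depending on depth or width. This gives the optimal stability constant. For generic weights, a rank test on the true support gives stability against all supports in $\mathcal M_W$. For convolutional networks, one signal of polynomial length then determines the kernels and their supports, up to rescalings, shifts and permutations.

Some limitations remain. Theorems 3 and 4 concern generic weights, and their radius $\rho$ is not explicit. Theorems 3 to 5 assume that the true support is thick and that $W$ is known. The smallest sufficient signal length is only located between the orders $W$ and $W^4$. As in [1], we do not provide an algorithm.

## Appendix A. Proof of Proposition 2

By (5), a symmetry satisfies $k_{gw}=k_w$. Fix a route $\mathbf p$ of $\mathcal S$, and let $w$ vanish outside $\theta(\mathbf p)$. We obtain
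$$\mathop{\ast}_{e\in\mathbf p}B_ez_e=\mathop{\ast}_{e\in\mathbf p}z_e$$
for all kernels $z_e$ supported in $\mathcal S'_{\theta(e)}$.

For each edge $e$, choose $j_e\in\mathcal S'_{\theta(e)}$ and put $c_e=\iota_{-j_e}*B_e\iota_{j_e}$. Taking every $z_e=\iota_{j_e}$ gives $\ast_{e\in\mathbf p}c_e=\iota_0$. Leaving one $z_e$ free then gives $B_ez_e=c_e*z_e$.

It follows that $t+\mathcal S'_{\theta(e)}\subset\mathcal S_e$ for every $t$ in the support of $c_e$. The two sets have the same size, so they are equal. Two different values of $t$ would make $\mathcal S_e$ periodic. Hence $c_e$ is a non-zero multiple of an impulse.

Such multiples form an abelian group under convolution, and the product of the $c_e$ along every route is the identity. So the product from $o$ to a node $v$ does not depend on the partial route taken. Writing this product as $\lambda_v\iota_{t_v}$ gives (6). ∎

## Appendix B. Proof of Theorem 4

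We may assume $N\ge W^4$. Note that $W\ge4$. Label the arcs of each edge $1,\dots,s_e$, and draw their positions without replacement. The set of paths and the spaces $\mathbb T_w$ and $\mathbb O_w$ are then fixed, and only $\tau$ depends on the positions. Given all other positions, the position of one arc is uniform on at least $N/2$ values. Therefore
$$\mathbb P(\tau(\pi)=\tau(\pi'))\le2/N\qquad\text{for }\pi\ne\pi'.\tag{7}$$

**Item 1.** Give the arcs distinct powers of two $\omega_a$, so that the sums $\omega(\pi)=\sum_{a\in\pi}\omega_a$ are distinct. By Gaussian elimination, $\mathbb O_{\mathbf 1}$ has a basis $Q_1,\dots,Q_R$ with the following property. There are distinct paths $\pi_1,\dots,\pi_R$ such that $Q_i$ equals $1$ at $\pi_i$ and vanishes at every $\pi$ with $\omega(\pi)>\omega(\pi_i)$.

Take $w_a=t^{\omega_a}$. By (4), the vectors $t^{-\omega(\pi_i)}\operatorname{diag}(\Phi(w))Q_i$ form a basis of $\mathbb O_w$. As $t\to\infty$, their images under $\mathcal H$ converge to the impulses $\iota_{\tau(\pi_i)}$. If the $\tau(\pi_i)$ are distinct, these limits are independent. In that case $\mathcal H$ is injective on $\mathbb O_w$ for large $t$, and by (5) so is $\mathcal A$. By (7), the second-order NSP fails with probability at most $R^2/N$.

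Next, fix all positions in $\mathcal S_e$ but one. Call their set $A$ and the last position $x$. Suppose that $A\cup\{x\}$ has a period $t\ne0$. Then $y=x+t\in A$. Either $z=x+2t\in A$ and $x=2y-z$, or $2t=0$ and $x=y+N/2$. This leaves at most $s_e^2$ values of $x$. So aperiodicity fails with probability at most $2W^2/N$.

Finally, $R^2+2W^2\le W^2(W+1)^2/4+2W^2\le W^4$ for $W\ge4$.

**Item 2.** On the event of Item 1, $\bar w$ almost surely avoids the exceptional set of Theorem 3. It remains to bound the probability that $\kappa(\bar w)<\sigma_X/\sqrt2$.

Condition on the moduli $b_a$, and write $\bar w_a=\varepsilon_ab_a$. Compute $\alpha$ and $\beta$ at $b$, and put $\nu=\|\Phi(b)\|$. Let $T^1,\dots,T^D$ be an orthonormal basis of $\mathbb T_b$. By (4), the vectors $(\varepsilon_\pi T^i_\pi)_\pi$ form an orthonormal basis of $\mathbb T_{\bar w}$. The Gram matrix $G$ of their images under $\mathcal H$ satisfies
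$$(G-I)_{ij}=\sum_{\pi\ne\pi'}\varepsilon_\pi\varepsilon_{\pi'}T^i_\pi T^j_{\pi'}\,1_{\{\tau(\pi)=\tau(\pi')\}} .\tag{8}$$

*Size of the tangent vectors.* We bound
$$\ell_\pi^2:=\sum_i(T^i_\pi)^2=\max\{T_\pi^2:T\in\mathbb T_b,\ \|T\|=1\}.$$
Given a unit $T\in\mathbb T_b$, take a curve $b_t\in\mathbb R^{\mathcal S}$ with $\Phi(b_t)=\Phi(b)+tT+o(t)$, and align it with $b$. By Theorem 1, $\|b_t-b\|_b=t+o(t)$ as $t\downarrow0$. A limit point $z$ of $(b_t-b)/t$ therefore satisfies $\|z\|_b=1$ and $T_\pi=b_\pi\sum_{a\in\pi}z_a/b_a$.

By full connectivity, the $\alpha_v$ of one layer differ by a factor of at most $\Lambda$, and so do the $\beta_v$. The numbers $(\alpha_{a^-}b_a\beta_{a^+})^2$ of one layer thus differ by a factor of at most $\Lambda^6$. Their sum is $\nu^2$. The Cauchy–Schwarz inequality gives
$$\ell_\pi^2\le b_\pi^2\sum_{a\in\pi}(\alpha_{a^-}b_a\beta_{a^+})^{-2}\le\Lambda^6W\,b_\pi^2/\nu^2 .$$

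*Second moment.* Square (8) and sum over $i$ and $j$. The expectation of a product of signs is $0$ or $1$, and $|\sum_iT^i_\pi T^i_{\pi'}|\le\ell_\pi\ell_{\pi'}$. With (7), we obtain
$$\mathbb E\|G-I\|_F^2\le\frac2N\sum_{\pi_1,\dots,\pi_4}\mathbb E[\varepsilon_{\pi_1}\cdots\varepsilon_{\pi_4}]\,\ell_{\pi_1}\cdots\ell_{\pi_4}\le\frac{2\Lambda^{12}W^2}{N\nu^4}\,\mathbb E\Big(\sum_\pi\bar w_\pi\Big)^4 .\tag{9}$$

*Fourth moment.* Put $\xi_o=1$, $\xi_v=\sum_{a^+=v}\bar w_a\xi_{a^-}$ and $Z_h=\sum_{v\in V_h}\beta_v^2\xi_v^2$. Then $Z_0=\nu^2$ and $Z_H=(\sum_\pi\bar w_\pi)^2$.

Let $\mathbb E_h$ denote expectation over the signs of layer $h$. Given the earlier layers, the $\xi_v$ with $v\in V_h$ are independent Rademacher sums, so $\mathbb E_h\xi_v^4\le3(\mathbb E_h\xi_v^2)^2$. The numbers $y_v=\beta_v^2\,\mathbb E_h\xi_v^2$ sum to $Z_{h-1}$ and differ by a factor of at most $\Lambda^4$. Hence
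$$\mathbb E_hZ_h^2\le Z_{h-1}^2+2\sum_{v\in V_h}y_v^2\le\begin{cases}(1+2\Lambda^4/J)\,Z_{h-1}^2&\text{if }h<H,\\ 3Z_{h-1}^2&\text{if }h=H.\end{cases}$$
Thus $\mathbb EZ_H^2\le3e^{2\Lambda^4H/J}\nu^4$. By (9) and Markov's inequality,
$$\mathbb P\big(\|G-I\|_F>1/2\big)\le24\Lambda^{12}e^{2\Lambda^4H/J}W^2/N .$$
Outside this event, (5) gives $\kappa(\bar w)\ge\sigma_X/\sqrt2$. Theorem 3 then applies with $C=2/\sigma_X$. ∎

## Appendix C. Proof of Theorem 5

Taking $\pi_2=\pi_4$ in the Sidon condition shows that $\tau$ is injective on $\Pi_{\mathcal S}$. So $\mathcal H$ is an isometry on $\mathbb R^{\Pi_{\mathcal S}}$, and $\mathcal A$ is injective there. The support is also aperiodic. Otherwise, paths that differ only on one edge, where they use positions $x$, $x+t$ and $x+2t$, would violate the condition.

By (5),
$$\epsilon:=\|k_{w'}-k_{\bar w}\|\le(\delta+\eta)/\sigma_X<\min_{\pi\in\Pi_{\mathcal S}}|\bar w_\pi| .$$
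So $k_{w'}$ is non-zero at each of the $M$ points of $\tau(\Pi_{\mathcal S})$. Since $\mathcal S'$ has at most $M$ paths, there is a bijection $\psi:\Pi_{\mathcal S'}\to\Pi_{\mathcal S}$ that preserves $\tau$.

For $y\in\Sigma^*_{\mathcal S}$, put $y'=(y_{\psi(\pi)})_{\pi\in\Pi_{\mathcal S'}}$. The two pairs of paths in any relation (3) of $\mathcal S'$ have the same total shift. By the Sidon condition, $y'$ satisfies (3), so $y'\in\Sigma^*_{\mathcal S'}$ by Lemma 1.

The map $y\mapsto y'$ is thus an injective immersion between manifolds of dimension $D$, and $\mathcal Ay'=\mathcal Ay$. Proposition 1, applied to its inverse, gives a symmetry $g$ from $\mathcal S'$ to $\mathcal S$. By Proposition 2, $g$ has the form (6). Moreover,
$$\|\Phi(gw')-\Phi(\bar w)\|=\|k_{gw'}-k_{\bar w}\|=\epsilon .$$
At least four paths of $\mathcal S$ pass through each hidden node, so $\mu(\bar w)\ge2\min_\pi|\bar w_\pi|>2\epsilon$. Theorem 1 gives $d(\bar w,gw')\le2\epsilon/\sqrt3$.

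For the last assertion, we may assume $N\ge4M^4$. Consider a quadruple of paths whose two monomials differ. Some position occurs in the corresponding equation with coefficient $\pm1$ or $\pm2$. Given the other positions, at most two of its values solve the equation, out of at least $N/2$ equally likely values. A union bound over the $M^4$ quadruples finishes the proof. ∎
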